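# THE COMPLEXITY OF THE TRIPARTITION IN (DEGENERATE) QUADRATICALLY CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact sensitivity analysis for convex quadratically constrained programs with a strictly convex objective and a given Slater point. Neither uniqueness of the multipliers nor strict complementarity is assumed. We prove that finding the sign of the optimal value, finding the tripartition and recognizing a transition-point are each polynomial-time Turing equivalent to linear programming with coefficients given by arithmetic circuits. The same holds, without a Slater point, for deciding whether finitely many rational ellipsoids intersect. The upper bounds come from a new algorithm for minimizing a maximum of strictly convex quadratics. From any starting point within distance $R$ of the minimizer, it reaches distance $\varepsilon$ with a number of linear programs that is polynomial in the dimensions and in $\log\log(R/\varepsilon)$. We apply the results to mean–variance models with several variance constraints.

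**Key words:** Quadratically Constrained Programming, Tripartitions, Transition-points, Intersection of Ellipsoids, Arithmetic Circuits, Mean–Variance Models.

## 1 Introduction

This paper is about the cost of exact sensitivity analysis when the constraints of a convex program are quadratic. For linear constraints, Berkelaar, Jansen, Roos and Terlaky [6] based such an analysis on the *tripartition*. It divides the constraints into those with a positive optimal slack, those with a positive optimal multiplier, and the rest. Each step of their algorithm takes polynomial time, because convex quadratic programs can be solved exactly in polynomial time (Kozlov et al. [11]). They asked whether the approach extends to quadratic constraints.

The first difficulty is to find a single tripartition. With quadratic constraints a positive slack can be doubly exponentially small. A method that needs about $\log(1/\varepsilon)$ iterations for accuracy $\varepsilon$ then gives only an exponential bound. Identification results for conic problems, such as those of Terlaky and Wang [19], accordingly depend on condition numbers. Superlinear convergence is known for various degenerate problems (Wright [21], Facchinei et al. [10]; see also Mohammad-Nezhad et al. [12]). These results are local or asymptotic, and do not give a polynomial bound on the time needed to reach the fast phase.

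Results on exact complexity mostly concern the larger class of semidefinite programs. Ramana [15] gave certificates in the real number model, and Porkolab and Khachiyan [14] gave polynomial algorithms in fixed dimension. Tarasov and Vyalyi [18] reduced the comparison of arithmetic circuits to semidefinite feasibility, and Bodirsky et al. [8] reduced simple stochastic games to it. Under linear constraints there are operation counts independent of part of the data (Vavasis and Ye [20], Cui et al. [9]). We know of no earlier matching upper and lower bounds for an unrestricted number of convex quadratic constraints.

We give such bounds when the objective is strictly convex and a Slater point is supplied, and for the intersection problem for ellipsoids. These problems are equivalent to *circuit linear programming*, that is, to deciding linear inequalities whose coefficients are computed by arithmetic circuits (Theorem 3.10). In particular, deciding whether explicitly given ellipsoids intersect is at least as hard as circuit comparison and mean payoff games. In the other direction, an algorithm for linear programming with a polynomial number of arithmetic operations in the dimensions yields the exact tripartition with a number of operations polynomial in the input length.

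The main tool is an algorithm whose dependence on the accuracy is doubly logarithmic from the start (Theorem 3.5). It measures how far each multiplier can range among the nearly optimal dual solutions, and extrapolates these ranges on a logarithmic scale. A successful extrapolation doubles the progress made so far. A failure proves that one of $2m$ potentials has been halved, where $m$ is the number of quadratics.

Several ingredients have precedents. The ranges are analogous to the max central path of Allamigeon et al. [2]. The local step is a scaled variant of those in [10, 21]. The polyhedral approximation of squares follows Ben-Tal and Nemirovski [5] and Yarotsky [22].

Section 2 defines the problems. Section 3 presents the algorithm and proves the equivalence. Section 4 treats portfolio selection.

## 2 Problem description

Let $q_0,\dots,q_m$ be convex polynomials of degree at most two on $\mathbb R^n$ with rational coefficients, and let $\Delta b\in\mathbb Q^m$. The parametric problem is

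$$(\mathrm{QCP}_\lambda)\qquad \phi(\lambda)=\min_x\{\,q_0(x)\;:\;q_i(x)\le\lambda\Delta b_i,\ i=1,\dots,m\,\}.$$

Linear equations are written as pairs of inequalities. We make two assumptions.

**(A1)** The objective $q_0$ is strictly convex.

**(A2)** The input contains a rational point $x^0$ with $q_i(x^0)\le0$ for $i=1,\dots,m$. The inequality is strict whenever $q_i$ is not affine or $\Delta b_i\ne0$.

For $\lambda$ near zero there is a unique optimal solution $x^*$. With slacks $s_i=\lambda\Delta b_i-q_i(x^*)$, it is characterized by the existence of a multiplier $y$ such that

$$\nabla q_0(x^*)+\sum_i y_i\nabla q_i(x^*)=0,\qquad y\ge0,\quad s\ge0,\quad y^Ts=0. \tag{1}$$

The tripartition consists of

$$\mathcal B_\lambda=\{i:s_i>0\},\qquad \mathcal N_\lambda=\{i:y_i>0\text{ for some multiplier }y\},$$

and the set $\mathcal T_\lambda$ of remaining indices. A *transition-point* is a parameter value with no neighborhood on which the tripartition is constant. Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the all-one vector.

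**Example 2.1** Minimize $\|x\|^2$ subject to $x_1\ge\frac12$, $x_{j+1}\ge x_j^2$ for $j<n$, and $x_n\ge0$. The point $\frac34e$ is strictly feasible. The last constraint belongs to $\mathcal B$, although its slack is only $2^{-2^{n-1}}$. ■

A *circuit* of length $N$ computes integers $X_0=1,X_1,\dots,X_N$, each of $X_1,\dots,X_N$ being the sum, difference or product of two earlier ones. PosSLP is the problem of deciding whether $X_N>0$ (Allender et al. [3]). We compare five decision problems in the Turing model.

- **CLP.** Given a circuit, and $A,b$ whose entries are among its values, is $Ax\le b$ solvable?
- **ELLIPSOIDS.** Given strictly convex rational quadratics $f_1,\dots,f_m$, is there an $x$ with all $f_i(x)\le0$?
- **VALUE.** Under (A1) and (A2), is $\phi(0)\le0$?
- **PARTITION.** Under (A1) and (A2), does a given index lie in a given one of $\mathcal B_0,\mathcal N_0,\mathcal T_0$?
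- **TRANSITION.** Under (A1) and (A2), is $\lambda=0$ a transition-point?

Only CLP has a circuit in its input. The data of the other four problems are written in binary, and their dimensions are unrestricted.

We need the following standard bound.

**Lemma 2.2** *There is a polynomial $p$ with the following property. Let $\Phi(t)$ assert the real solvability of a system of polynomial equations and inequalities, strict or weak, with parameter $t$. Suppose that the system has degree at most three, rational coefficients and encoding length $L$. Put $\varepsilon=2^{-2^{p(L)}}$. Then $\Phi$ has a constant truth value on each of $[-\varepsilon,0)$ and $(0,\varepsilon]$.*

**Proof:** By quantifier elimination [4, Theorem 14.16], $\Phi$ is determined by the signs of univariate integer polynomials whose coefficients have $2^{L^{O(1)}}$ bits. Apply Cauchy's lower bound to their nonzero roots. □

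Numbers computed by circuits, and their reciprocals, may occur in such a system. Each instruction costs one extra variable and one equation.

## 3 Analysis

In Sections 3.1–3.3 we minimize

$$F(x)=\max_{1\le i\le m}f_i(x),$$

where the $f_i$ are quadratics with arbitrary real coefficients and Hessians satisfying $I\preceq H_i\preceq\kappa I$. The algorithm uses the four arithmetic operations, comparisons, and exact solutions of linear programs (LPs).

Let $x^*$ be the minimizer and $F^*$ the minimum. Fix the least power of two

$$K=2^h\ge 8mn\kappa .$$

### 3.1 Basic properties

The first lemma improves an approximate solution and also certifies the result.

**Lemma 3.1** *Let $z\in\mathbb R^n$, $r>0$ and an integer $p\ge1$ be given. With one LP having $O(mn(p+h))$ variables and constraints, we can either report failure or return a point $z'$ with $\|z'-x^*\|\le2^{-p}r$. If $\|z-x^*\|\le r$, failure does not occur.*

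**Proof:** Put $J=p+h$. For $|a|\le1$, let $\chi(a)$ be the minimum of $g_0-\sum_{l=1}^J4^{-l}g_l$ subject to

$$|a|\le g_0\le1,\qquad 0\le g_l\le\min\{2g_{l-1},\,2-2g_{l-1}\}\quad(l=1,\dots,J).$$

The function $2g-g^2$ increases on $[0,1]$. Hence $2g_l-g_l^2\le4(g_{l-1}-g_{l-1}^2)$, with equality when $g_l$ is at its upper bound. Multiplying by $4^{-l}$ and summing gives

$$g_0-\sum_{l=1}^J4^{-l}g_l\ \ge\ g_0^2+4^{-J}(g_J-g_J^2),$$

and equality can be attained with $g_0=|a|$. Thus $a^2\le\chi(a)\le a^2+4^{-J}$.

Consider the box $X=\{z+\delta:\|\delta\|_\infty\le3r\}$. By symmetric Gaussian elimination, write

$$\tfrac12\delta^TH_i\delta=\sum_{j=1}^n\rho_{ij}(a_{ij}^T\delta)^2,\qquad \rho_{ij}>0,\quad \|a_{ij}\|_1=\frac1{3r}.$$

Each square has maximum one on the box, so $\rho_{ij}\le\frac92\kappa nr^2$. Replace the squares by $\chi$ in the Taylor expansions of the $f_i$ at $z$. This increases $F$ on $X$ by an amount between zero and

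$$\tfrac92\kappa n^2r^24^{-J}\le\tfrac12\,4^{-p}r^2 .$$

One LP gives a minimizer $z'$ of the new function on $X$. If $x_X$ minimizes $F$ on $X$, strong convexity yields $\|z'-x_X\|\le2^{-p}r$.

Report failure if $\|z'-z\|_\infty>2r$. Otherwise $x_X$ is interior to $X$, and so equals $x^*$. If $\|z-x^*\|\le r$, then $x_X=x^*$ and the test is passed. □

We turn to the dual problem. Let $Y=\{y\ge0:e^Ty=1\}$ and $f=(f_1,\dots,f_m)^T$. Write $H(y)=\sum_i y_iH_i$, and let $G(x)$ be the matrix with columns $\nabla f_i(x)$. For every $y\in\mathbb R^m$,

$$G(x^*)y=G(z)y+H(y)(x^*-z). \tag{2}$$

For the present problem the slacks are $s_i=F^*-f_i(x^*)$. The duality gap

$$\gamma(y)=F^*-\min_x y^Tf(x)=s^Ty+\tfrac12\,(G(x^*)y)^TH(y)^{-1}G(x^*)y \tag{3}$$

is finite and convex on $Y$. Since $0\in\partial F(x^*)$, we can fix $y^*\in Y$ with $\gamma(y^*)=0$. For $r>0$ define

$$w_i(r)=\max\{y_i:y\in Y,\ \gamma(y)\le r^2\},\qquad \sigma_i(r)=\frac{r^2}{w_i(r)}.$$

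**Lemma 3.2** *(i) The functions $w_i$ and $\sigma_i$ are positive and nondecreasing. They satisfy $y_i^*\le w_i(r)\le1$ and $s_i\le\sigma_i(r)$.*

*(ii) Given $z$ with $\|z-x^*\|\le r$, we can use $m+1$ LPs to find numbers $\hat w_i$ with $w_i(r)\le\hat w_i\le K^3w_i(r)$.*

**Proof:** (i) Convexity gives $\gamma(\alpha y+(1-\alpha)y^*)\le\alpha\gamma(y)$ for $0\le\alpha\le1$. This shows that $w_i(r)>0$, and that $w_i(\theta r)\ge\theta^2w_i(r)$ for $0<\theta\le1$. Thus $\sigma_i$ is nondecreasing. The other claims follow from the definitions and (3).

(ii) Let $Y_z=\{y\in Y:\|G(z)y\|_\infty\le3\kappa r\}$. By (2) and (3), this set contains every $y\in Y$ with $\gamma(y)\le r^2$. For $y\in Y_z$,

$$0\le y^Tf(z)-(F^*-\gamma(y))\le\tfrac12\|G(z)y\|^2\le K^2r^2 .$$

Therefore $\nu=\max_{Y_z}y^Tf(z)$ lies in $[F^*,F^*+K^2r^2]$. The polytope

$$Y'=\{y\in Y_z:y^Tf(z)\ge\nu-2K^2r^2\}$$

contains $\{\gamma\le r^2\}$ and is contained in $\{\gamma\le3K^2r^2\}$. Take $\hat w_i=\max_{Y'}y_i$. By (i), $w_i(r)\le\hat w_i\le3K^2w_i(r)$. □

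### 3.2 Scalings and long steps

Call $v\in(0,1]^m$ *valid at radius* $r$ if

$$y_i^*\le v_i\quad\text{and}\quad v_is_i\le r^2\qquad(i=1,\dots,m).$$

We show that a valid vector allows us to reach that radius quickly.

Let $V=\operatorname{diag}(v)$. Given $z$, $r$ and $0<\theta\le1$, a *scaled step* solves two linear feasibility problems. The first finds

$$y^0\in Y,\qquad y^0\le v,\qquad \|G(z)y^0\|_\infty\le\kappa r. \tag{4}$$

The second finds $(\delta,\tau,\xi)$ such that

$$\begin{aligned}
&\|\delta\|_\infty\le r,\qquad \|\xi\|_\infty\le\theta^2,\qquad v^T\xi=0,\\
&\|G(z)(y^0+V\xi)+H(y^0)\delta\|_\infty\le K\theta^2r,\\
&v_i\,|f_i(z)+\nabla f_i(z)^T\delta-\tau|\le Kr^2\qquad(i=1,\dots,m).
\end{aligned}\tag{5}$$

For the analysis, let $A_v$ be the restriction of $G(x^*)V$ to the subspace $v^\perp$. The algorithm does not need to know this map.

**Lemma 3.3** *Suppose that $\|z-x^*\|\le r$, that $v$ is valid at radius $r$, and that $A_v$ has no singular value in $(\theta^2r,\ Kr/\theta^2)$. Then (4) is feasible. For each of its solutions, (5) is feasible, and every solution of (5) satisfies*

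$$\|z+\delta-x^*\|\le K\theta r .$$

**Proof:** By (2), $y^*$ solves (4). For any solution $y^0$, write $y^0-y^*=V\zeta$. Then $\zeta\in v^\perp$, $\|\zeta\|_\infty\le1$, and

$$\|A_v\zeta\|=\|G(x^*)y^0\|\le(\sqrt n+1)\kappa r\le Kr .$$

Split $\zeta=\zeta_++\zeta_-$ orthogonally, according to the singular values that are at least $Kr/\theta^2$ and those that are at most $\theta^2r$. We get

$$\|\zeta_+\|\le\theta^2,\qquad \|A_v\zeta_-\|\le\sqrt m\,\theta^2r .$$

We claim that $(\delta^*,\tau^*,\xi^*)=(x^*-z,\ F^*,\ -\zeta_+)$ solves (5). The first line is clear. Since $y^0+V\xi^*=y^*+V\zeta_-$, equation (2) shows that the vector in the second line equals

$$A_v\zeta_--H(V\xi^*)\delta^* .$$

Its norm is at most $(\sqrt m+m\kappa)\theta^2r\le K\theta^2r$. The left side of the third line is $v_i(s_i+\frac12\delta^{*T}H_i\delta^*)\le Kr^2$. This proves the claim.

Let $(\bar\delta,\bar\tau,\bar\xi)$ be the difference between any solution and this one. As $v^T\bar\xi=0$, the third line of (5) gives

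$$|\bar\delta^TG(z)V\bar\xi|=\Big|\sum_i\bar\xi_i\,v_i(\nabla f_i(z)^T\bar\delta-\bar\tau)\Big|\le4mK\theta^2r^2 .$$

The second line, with $\|\bar\delta\|_1\le2nr$, gives

$$|\bar\delta^T(G(z)V\bar\xi+H(y^0)\bar\delta)|\le4nK\theta^2r^2 .$$

Since $H(y^0)\succeq I$, we conclude that $\|\bar\delta\|^2\le4(m+n)K\theta^2r^2\le K^2\theta^2r^2$. □

Fix $R>0$ and $T=2^k$ with $k\ge1$. Put $r_t=2^{-t}R$, and say that $z$ *has level* $t$ if $\|z-x^*\|\le r_t$. Levels are integers. The required powers of two are computed by repeated squaring.

**Lemma 3.4** *Let a point of level $t$, a target $t'$ with $t<t'\le t+T$, and $v\in(0,1]^m$ be given. With $O(nk^2)$ LPs we can either report failure or return a point of level $t'$. If $v$ is valid at radius $K^6r_{t'}$, failure does not occur.*

**Proof:** We work in rounds. Suppose that a round starts from a point $z$ of level $a<t'$. Lemma 3.1 gives a point of level $a+6h$.

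In addition, for each $d\in\{1,2,4,\dots,T\}$, attempt a scaled step with $r=r_a$ and $\theta=2^{-d}$. If it is feasible, apply Lemma 3.1 to $z+\delta$, with radius $K\theta r_a$ and $p=7h$. Any point returned has level $a+d+6h$, whether or not $v$ is valid.

Keep the highest level obtained. Stop on reaching $t'$, and report failure if $20(n+1)k$ rounds have not sufficed.

Now assume that $v$ is valid at radius $K^6r_{t'}$. A round starting at $a\ge t'-6h$ is the last one. In every other round, $v$ is valid at radius $r_a$.

Let $U$ consist of $t'$ and the numbers $\log_2(R/\rho)$, where $\rho$ runs over the nonzero singular values of $A_v$. Then $|U|\le n+1$. Put $D=\operatorname{dist}(a,U)\le T$. Lemma 3.3 applies whenever $2d+h\le D$. If such a $d$ exists, the largest one satisfies $4d+h>D$. If none exists, then $D<h+2$. In both cases the level increases by at least $\max\{1,D/4\}$.

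Assign each starting level to a nearest point of $U$. A given point receives at most two levels at distance less than one. For $j=0,\dots,k$, it receives at most four levels on each side at distance in $[2^j,2^{j+1})$. Hence there are at most $(n+1)(8k+10)\le20(n+1)k$ rounds. □

### 3.3 Computing the optimal solution

It remains to guess valid vectors. We do so by extrapolating the functions $w_i$. The algorithm starts with a point of level $t=0$ and stops as soon as $t\ge T$.

1. Begin a *stage*. Set $t_0=t$, and compute estimates $\hat w_i^0$ of $w_i(r_{t_0})$ by Lemma 3.2.
2. Use Lemma 3.1 to reach level $t=t_0+1$.
3. Compute estimates $\hat w_i$ of $w_i(r_t)$, and set
$$t'=2t-t_0,\qquad v_i=\min\{1,\ K^4\hat w_i^{\,2}/\hat w_i^0\}.$$
4. Apply Lemma 3.4. On success, set $t=t'$ and go to Step 3. On failure, keep the point of level $t$ and go to Step 1.

**Theorem 3.5** *Let $f_1,\dots,f_m$ be real quadratics on $\mathbb R^n$ with $I\preceq H_i\preceq\kappa I$. Suppose that $\kappa$, $R$ and a point within distance $R$ of the minimizer of $\max_i f_i$ are given. For every integer $k\ge1$, the algorithm finds a point within distance $2^{-2^k}R$ of the minimizer by solving*

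$$O(m^2k^2+mnk^4)$$

*linear programs. Each has $O(mn\log(2mn\kappa))$ variables and constraints. The number of other arithmetic operations and comparisons is polynomial in $m,n,k$ and $\log\kappa$.*

**Proof:** Every level claimed by the algorithm is certified by Lemma 3.1. Within a stage, each success doubles $t-t_0$. So a stage executes Step 4 at most $k$ times. We must bound the number of failures.

Let $\psi$ run over the $2m$ functions $w_i,\sigma_i$. Suppose that at Step 4 all of them satisfy

$$\psi(r_T)\le K\,\frac{\psi(r_t)^2}{\psi(r_{t_0})}. \tag{6}$$

Put $c_i=w_i(r_t)^2/w_i(r_{t_0})$. Lemma 3.2(ii) gives

$$\min\{1,Kc_i\}\le v_i\le K^{10}c_i .$$

Since $r_{t'}=r_t^2/r_{t_0}$, Lemma 3.2(i) and (6) give

$$y_i^*\le w_i(r_T)\le Kc_i,\qquad s_i\le\sigma_i(r_T)\le Kr_{t'}^2/c_i .$$

Thus $y^*\le v$ and $v_is_i\le K^{11}r_{t'}^2$. The vector $v$ is valid at radius $K^6r_{t'}$, and Step 4 succeeds.

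For $0\le t\le T$ define the potentials

$$P_\psi(t)=\log_2\frac{\psi(r_t)}{\psi(r_T)} .$$

They are nonnegative and nonincreasing in $t$. They are at most $2T$, because $P_{w_i}(t)+P_{\sigma_i}(t)=2(T-t)$.

At a failure, (6) is violated for some $\psi$. This means that

$$2P_\psi(t)<P_\psi(t_0)-h .$$

So this potential exceeded one at the start of the stage and has been halved during it. That can happen at most $k+1$ times for each $\psi$. There are therefore at most $2m(k+1)+1$ stages, each using $O(k(m+nk^2))$ LPs.

Lemma 3.1 is only used with $p\le7h$, which gives the stated size of the LPs. Setting them up takes polynomially many operations. □

The theorem counts operations on real numbers. For rational input, the numbers that occur may have exponentially many digits in $k$. This is why circuits enter the next result.

### 3.4 Computing the tripartition

**Theorem 3.6** *ELLIPSOIDS, VALUE, PARTITION and TRANSITION can be decided in polynomial time with an oracle for CLP.*

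**Proof:** *Simulation.* Store each rational number as a quotient of two values of one growing circuit. An arithmetic operation adds a constant number of instructions. Signs can be found with the oracle, so denominators can be cleared from linear systems.

To solve a feasible linear system, inspect its inequalities in turn, and make each one an equation if this preserves feasibility. No remaining inequality is tight anywhere on the final solution set. That set is therefore open and closed in the affine space defined by the equations, and so equals it. Gaussian elimination finds a point. An LP is solved by applying this procedure to its primal–dual optimality system.

Hence the algorithm of Theorem 3.5 can be simulated in polynomial time whenever $k$ and $\log\kappa$ are polynomial in the input length $L$. Below, a number is called *moderate* if it has a computable bound $2^{L^{O(1)}}$.

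*Ellipsoids.* After a common scaling of the $f_i$, Theorem 3.5 applies with moderate $\kappa$. The inequality $f_1(x^*)\le F(0)$ gives a moderate $R$, and $F$ has a moderate Lipschitz constant near $x^*$. Apply Lemma 2.2 to the statement $F^*\le t$. It gives an $\varepsilon$ such that either $F^*\le0$ or $F^*>\varepsilon$. A polynomial value of $k$ distinguishes the two cases.

*Approximating the solution of $(\mathrm{QCP}_\lambda)$.* By (1), Lemma 2.2 applies to the statements $i\in\mathcal B_t$ and $i\in\mathcal N_t$. Choose $\varepsilon_0$ of the form given there so that the tripartition is constant on $[-\varepsilon_0,0)$ and on $(0,\varepsilon_0]$. Take it also so small that $x^0$ keeps at least half of each of its slacks for $|\lambda|\le\varepsilon_0$. Fix $\lambda\in\{-\varepsilon_0,0,\varepsilon_0\}$.

Since $q_0(x^*)\le q_0(x^0)$, the norm of $x^*$ is moderate. Every multiplier satisfies

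$$\sum_i y_i\,(\lambda\Delta b_i-q_i(x^0))\le q_0(x^0)-q_0(x^*).$$

So the multipliers of the nonlinear constraints are moderate. By Carathéodory's theorem, those of the affine constraints can be chosen so that the normals in their support are linearly independent. Cramer's rule applied to (1) then makes them moderate too.

Thus some multiplier has $e^Ty\le C$, with $C$ moderate and known. The function

$$F=\max\{q_0,\ q_0+C(q_1-\lambda\Delta b_1),\ \dots,\ q_0+C(q_m-\lambda\Delta b_m)\}$$

dominates the Lagrangian for this multiplier and agrees with it at $x^*$. Its minimizer is therefore $x^*$. By (A1), Theorem 3.5 applies after scaling. We can approximate $x^*$ within $2^{-2^k}$ in time polynomial in $L$ and $k$.

*Exact answers.* Apply Lemma 2.2 to the statements

- $\phi(\lambda)\le t$;
- $s_i\le t$;
- some multiplier has $y_i\ge t$ and $ty\le e$.

Let $\varepsilon_1$ be a common threshold. A positive optimal value or slack exceeds $\varepsilon_1$. So a sufficiently close approximation of $x^*$ decides VALUE and determines $\mathcal B_\lambda$.

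For $i\notin\mathcal B_\lambda$, put

$$\rho_i(x)=\min\Big\{\Big\|\nabla q_0(x)+\sum_j y_j\nabla q_j(x)\Big\|_\infty:\ 0\le y\le e/\varepsilon_1,\ y_i\ge\varepsilon_1,\ y_{\mathcal B_\lambda}=0\Big\}.$$

By the choice of $\varepsilon_1$, we have $i\in\mathcal N_\lambda$ exactly when $\rho_i(x^*)=0$. Lemma 2.2, applied to $\rho_i(x^*)\le t$, gives an $\varepsilon_2$ such that otherwise $\rho_i(x^*)>\varepsilon_2$. The function $\rho_i$ is evaluated by one LP, and its Lipschitz constant is a moderate multiple of $1/\varepsilon_1$. Again a polynomial $k$ distinguishes the cases.

This finds the three tripartitions. Zero is a transition-point exactly when they are not all equal. □

### 3.5 Encoding linear inequalities by ellipsoids

For the converse we first put CLP in a form that tolerates small errors.

**Lemma 3.7** *From an instance $Ax\le b$ of CLP one can construct, in polynomial time, a circuit computing vectors $a_1,\dots,a_p\in\mathbb Z^d$ with the following properties.*

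*(i) If the instance is infeasible, then $0\in\operatorname{conv}\{a_1,\dots,a_p\}$.*

*(ii) If it is feasible, some $\xi^0$ with $\|\xi^0\|\le1$ satisfies $a_j^T\xi^0\le-1$ for all $j$.*

**Proof:** Let $A$ have $d-1$ columns. Repeated squaring gives a bound $W$ on the absolute values of the data. Put $D=(dW)^d$.

If the system is infeasible, a Farkas certificate of minimal support gives, by Cramer's rule, an integer vector $y\ge0$ with $y^TA=0$, $y^Tb\le-1$ and $e^Ty\le D$. It follows that $Ax\le b$ is feasible exactly when

$$DAx-(Db+e)\tau<0,\qquad -\tau<0$$

is feasible. Take the rows of this system as the $a_j$. Gordan's theorem gives (i).

Let $W'$ bound the entries of the $a_j$. In the feasible case, Cramer's rule gives a solution of the inequalities $a_j^T\xi\le-1$ with norm at most $(dW')^{d+1}$. Multiply all $a_j$ by this number. Only polynomially many instructions have been added. □

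We now simulate the circuit with quadratic equations. A *gate* $g$ has two variables $\alpha_g,\beta_g$ and an input $\ell_g$. Its equations are

$$E_g:=\alpha_g-\ell_g+\ell_g\beta_g=0,\qquad E'_g:=\beta_g-\ell_g\alpha_g=0 .$$

Their solution is

$$\alpha_g=\frac{\ell_g}{1+\ell_g^2},\qquad \beta_g=\frac{\ell_g^2}{1+\ell_g^2}. \tag{7}$$

A *network* is a sequence of $M$ gates. The first input is the constant

$$\mu=\frac{20^{-M}}{128d}.$$

Every later input is a linear form in earlier variables, with coefficient vector of $1$-norm at most three. Let $z$ collect all gate variables, and let $z^*$ be the unique solution of the equations. Write $\mathcal E(z)$ for the vector of all $E_g$ and $E'_g$.

**Lemma 3.8** *Given a circuit $X_0,\dots,X_N$, one can construct in polynomial time a network and linear forms $L_0,\dots,L_N$, with coefficient vectors of $1$-norm at most one, such that:*

*(i) every gate input has absolute value at most $\mu$ at $z^*$;*

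*(ii) for some $0<\Omega\le1$, we have $|L_i(z^*)-\Omega X_i|\le\mu\Omega$ for all $i$.*

**Proof:** We may assume $N\ge1$. Put $W=2^{2^N}$ and $Z=(8W)^4$. Then $|X_i|\le W$ and $\log_2 Z^N\le2^{2N+4}$.

Begin with a chain of $2N+5$ gates, each after the first taking the preceding $\beta$ as input. Let $L_{0,0}$ be the last of these $\beta$ variables, and let $\omega$ be its value. By (7),

$$0<\omega\le\mu^{2^{2N+5}}\le\mu Z^{-N}.$$

For two forms $L,L'$, create gates with inputs $L+L'$ and $L-L'$. Denote by $L\circ L'$ one quarter of the first $\beta$ variable minus one quarter of the second. Since $0\le\ell^2-\ell^2/(1+\ell^2)\le\ell^4$, at $z^*$ we have

$$|L\circ L'-LL'|\le\tfrac14(|L|+|L'|)^4. \tag{8}$$

Given $L_{l,0},\dots,L_{l,l}$, define $L_{l+1,i}=L_{l,i}\circ L_{l,0}$ for $i\le l$. Also define

$$L_{l+1,l+1}=\begin{cases}L_{l,i}\circ L_{l,j}&\text{if }X_{l+1}=X_iX_j,\\ (L_{l,i}\pm L_{l,j})\circ L_{l,0}&\text{if }X_{l+1}=X_i\pm X_j.\end{cases}$$

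This uses $M=O(N^2)$ gates, a number that does not depend on $\mu$.

Put $\omega_l=\omega^{2^l}$ and $\epsilon_l=\max_{i\le l}|L_{l,i}(z^*)/\omega_l-X_i|$, so that $\epsilon_0=0$. If $\epsilon_l\le1$, the next inputs have absolute value at most $8W\omega_l\le\mu$, and (8) gives

$$\epsilon_{l+1}\le6W\epsilon_l+\tfrac14Z\omega^2 .$$

By induction, $\epsilon_l\le Z^l\omega^2\le\mu$ for $l\le N$. Take $L_i=L_{N,i}$ and $\Omega=\omega_N$. □

The gate equations are not convex. We chose them because they imply a further quadratic equation:

$$S_g:=\alpha_gE_g+\beta_gE'_g=\alpha_g^2+\beta_g^2-\ell_g\alpha_g=0 .$$

Put $S=4\sum_{g=1}^M20^{M-g}S_g$. The coefficients of $S$ have polynomial encoding length, and $S(z^*)=0$.

**Lemma 3.9** *For the network of Lemma 3.8, the quadratic part of $S$ is at least $\|z\|^2$. Moreover, for all $z$,*

$$S(z)+\tfrac1{12}\|\mathcal E(z)\|_\infty\ge\|z-z^*\|^2 .$$

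**Proof:** Let a bar denote the deviation of a quantity from its value at $z^*$. The polynomial $S_g-\alpha_g^*E_g-\beta_g^*E_g'$ has degree two. It equals $\bar\alpha_gE_g+\bar\beta_gE'_g$, so its value and gradient vanish at $z^*$. Therefore it equals

$$\bar\alpha_g^2+\bar\beta_g^2-\bar\ell_g\big((1-\beta_g^*)\bar\alpha_g+\alpha_g^*\bar\beta_g\big).$$

By (7), $(1-\beta_g^*)^2+(\alpha_g^*)^2\le1$. The expression is thus at least

$$\tfrac12(\bar\alpha_g^2+\bar\beta_g^2)-\tfrac12\bar\ell_g^{\,2}\ \ge\ \tfrac12(\bar\alpha_g^2+\bar\beta_g^2)-\tfrac92\sum_{j<g}(\bar\alpha_j^2+\bar\beta_j^2).$$

Since $4(\frac12-\frac9{38})\ge1$, the sum of these bounds with weights $4\cdot20^{M-g}$ is at least $\|z-z^*\|^2$.

Also $|\alpha_g^*|,|\beta_g^*|\le\mu$. So the weighted sum of the terms $\alpha_g^*E_g+\beta_g^*E_g'$ has absolute value at most $20^M\mu\|\mathcal E\|_\infty\le\frac1{12}\|\mathcal E\|_\infty$. This proves the second claim.

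The quadratic part of $S_g$ has the same form as the expression above, with $\alpha_g^*,\beta_g^*$ replaced by zero. The same estimate proves the first claim. □

We can now prove the main result.

**Theorem 3.10** *The problems CLP, ELLIPSOIDS, VALUE, PARTITION and TRANSITION, the last three under (A1) and (A2), are equivalent under polynomial-time Turing reductions. CLP has a polynomial-time many-one reduction to each of the other four, even when every nonlinear constraint is required to be strictly convex.*

**Proof:** In view of Theorem 3.6, only the reductions from CLP remain. Apply Lemmas 3.7 and 3.8. Let $a_j(z)$ be the vector of linear forms representing the entries of $a_j$. Then

$$\|a_j(z)\|\le\sqrt d\,\|z\|,\qquad \|a_j(z^*)-\Omega a_j\|\le\sqrt d\,\mu\Omega .$$

In the variables $x=(z,\xi,\tau)$, with $\xi\in\mathbb R^d$, define

$$\begin{aligned}
q_0&=S(z)+\|\xi\|^2+\tau^2+\tau,\\
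q_i&=S(z)+\|\xi\|^2+\tau^2-\tau\pm\frac{E(z)}6+\frac{a_j(z)^T\xi}{2d}+\Big(\frac{L_0(z)}{32d}\Big)^2 .
\end{aligned}\tag{9}$$

There is one index $i\ge1$ for each choice of the sign, of a component $E$ of $\mathcal E$, and of $j$.

The quadratic part of $E/6$ has absolute value at most $\frac12\|z\|^2$. The bilinear term has absolute value at most $\frac14(\|z\|^2+\|\xi\|^2)$. By Lemma 3.9, all functions in (9) are strictly convex. At $x^0=(0,0,\frac18)$ we have

$$q_0=\tfrac9{64},\qquad q_i\le-\tfrac7{64}+\tfrac\mu6 . \tag{10}$$

Thus the problem $\phi^*=\min\{q_0:q_i\le0\text{ for all }i\ge1\}$ satisfies (A1) and (A2).

*Suppose that the CLP instance is infeasible.* Average over $j$ with weights that represent zero as a convex combination of the $a_j$. Writing $\bar z=z-z^*$ and using Lemma 3.9, we obtain at every point

$$\begin{aligned}
q_0+\max_{i\ge1}q_i&\ge2\|\bar z\|^2+2\|\xi\|^2-\tfrac12(\|\bar z\|+\mu\Omega)\|\xi\|+\Big(\frac{L_0(z)}{32d}\Big)^2\\
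&\ge\|\bar z\|^2+\Big(\frac{L_0(z)}{32d}\Big)^2-\frac{\mu^2\Omega^2}{16}.
\end{aligned}$$

Since $L_0(z^*)\ge\Omega/2$, either $\|\bar z\|\ge\Omega/4$ or $L_0(z)\ge\Omega/4$. The last expression is therefore at least

$$\Big(\frac{\Omega}{128d}\Big)^2-\frac{\mu^2\Omega^2}{16}>0 .$$

Hence $\phi^*>0$.

*Suppose that the instance is feasible.* Put $\eta=\Omega/(32d)$ and $x=(z^*,\eta\xi^0,-2\eta^2)$. We have $a_j(z^*)^T\xi^0\le-\frac34\Omega$ and $|L_0(z^*)|\le2\Omega$. Consequently

$$q_0=-\eta^2+4\eta^4<0,\qquad q_i\le3\eta^2+4\eta^4-12\eta^2+4\eta^2<0 .$$

Hence $\phi^*<0$.

This gives the reduction to VALUE. The family $q_0,q_1,\dots$ gives the reduction to ELLIPSOIDS. Each of these functions takes a negative value, so all the ellipsoids have interior points.

For the other two problems, add a variable $u$ and consider

$$\min_{x,u}\{\,q_0+u^2\;:\;q_i+u^2\le0\ (i\ge1),\quad q_0+u^2-u\le0,\quad u\ge\lambda\,\}. \tag{11}$$

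By (10), the point $(x^0,\frac14)$ is strictly feasible at $\lambda=0$.

If $\phi^*>0$, the nonlinear constraints force $u\ge\phi^*$. For $\lambda$ near zero the last constraint is then redundant and belongs to $\mathcal B_\lambda$, and the tripartition is constant.

If $\phi^*<0$, the optimal solution for every $\lambda\le0$ consists of the optimal solution for (9) and $u=0$. The last constraint belongs to $\mathcal B_\lambda$ for $\lambda<0$. At $\lambda=0$ it is active, and stationarity in $u$ forces the multipliers of the last two constraints to vanish. So it belongs to $\mathcal T_0$, and zero is a transition-point.

This gives the reductions to PARTITION and TRANSITION. □

**Corollary 3.11** *Each of ELLIPSOIDS, VALUE, PARTITION and TRANSITION has the following properties.*

*(i) PosSLP and the solution of mean payoff games reduce to it in polynomial time.*

*(ii) It belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

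*(iii) It is polynomial-time Turing equivalent to PosSLP, provided that rational linear inequalities can be decided with a number of rational arithmetic operations and comparisons polynomial in their dimensions.*

**Proof:** It suffices to treat CLP.

(i) The inequality $1\le X_N$ expresses PosSLP.

The reduction of games to LPs with very large coefficients goes back to Schewe [16]; see also [1]. We recall an argument. Mean payoff games reduce to systems $z_i\le\max\{z_j,z_l\}+c$ in $n$ variables, with integers $c$ written in binary [7, 13]. With $t=2^{n+1}$, consider the CLP instance

$$x\ge e,\qquad x_i\le t^c(x_j+x_l).$$

A solution $z$, shifted to be nonnegative, gives the solution $x_i=t^{z_i}$.

Conversely, the logarithms of a solution $x$ satisfy the original system with error at most $1/(n+1)$. Keep a largest argument in each maximum. In the resulting system of difference constraints, every simple cycle has integer weight greater than $-1$. So that system is feasible.

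(ii) Guess equations defining a minimal face of the feasible set, or of the set of normalized Farkas certificates. Solve them and verify the result, using PosSLP for the comparisons.

(iii) Run the assumed algorithm on circuits, again using PosSLP for the comparisons. □

## 4 Application to mean–variance models

An investor with several covariance estimates may minimize the variance under one of them and bound it under the others. With expected returns $r$, the model is

$$\min_x\{\,x^TV_0x\;:\;x^TV_ix\le c_i\ (i=1,\dots,m),\quad r^Tx\ge\lambda,\quad e^Tx=1,\quad x\ge0\,\}. \tag{12}$$

For $m=0$ this is the Markowitz model, whose efficient portfolio at a given return can be found exactly in polynomial time.

**Corollary 4.1** *Let the data of (12) be rational and all $V_i$ positive definite. Let a rational $\lambda$ be given, together with a rational portfolio that satisfies the variance and return constraints strictly. Each of the following problems is polynomial-time Turing equivalent to CLP:*

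*(i) deciding whether a given asset is held in the optimal portfolio;*

*(ii) deciding whether $\lambda$ is a transition-point.*

**Proof:** After translating the parameter, both upper bounds follow from Theorem 3.6.

For the lower bounds, start from (11) at $\lambda=0$. Its nonlinear constraints confine the variables to a box whose description has polynomial length. For (ii), choose a rational simplex containing this box in its interior. For (i), choose one that has a facet in the hyperplane $u=0$ and contains the part of the box with $u\ge0$.

Use barycentric coordinates as portfolio weights, and let the return be $u$. Add a constant to each quadratic to make it positive everywhere, adjusting the corresponding bound. Then homogenize it on the hyperplane $e^Tx=1$. Strict convexity makes the resulting form positive definite. We obtain an instance of (12), and $(x^0,\frac14)$ supplies the required portfolio.

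In (i), the weight of the vertex opposite the chosen facet is a positive multiple of $u$. Its optimal value is zero exactly when the CLP instance is feasible. In (ii), the nonnegativity constraints are never active, so the conclusion for (11) carries over. □

## 5 Concluding remarks

For a strictly convex objective and a given Slater point, we have determined the complexity of the tripartition under convex quadratic constraints, up to polynomial-time equivalence. Degeneracy and the absence of strict complementarity cause no difficulty beyond that of linear programming with circuit coefficients. That difficulty already occurs for ellipsoids written in binary. Thus a polynomial-time extension of the exact steps in [6] to this class would also solve PosSLP and mean payoff games in polynomial time.

For general convex quadratically constrained programs our lower bounds remain valid, but we have not proved the upper bound. Lemma 3.3 needs the Hessian of the Lagrangian to be uniformly positive definite. Without (A1) and (A2), the curvature in some directions may come only from doubly exponentially small multipliers. Whether that case also reduces to CLP is left for further research. We have made no attempt to optimize the exponents in Theorem 3.5 or to test the algorithm numerically.
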